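# LIMITS OF INFERENCE FROM THE PATH OF KERNEL AND NEAREST NEIGHBOR ESTIMATES OF A CONDITIONAL QUANTILE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\hat\xi_{nk}$ be the $k$–nearest neighbor estimate of a conditional quantile $\xi$ at a fixed point, computed from $n$ iid bivariate observations under the smoothness conditions of Bhattacharya and Gangopadhyay. For $an^{4/5}\le k\le bn^{4/5}$ these estimates follow an asymptotic linear model with a scale parameter $\sigma$. We determine what can be achieved by arbitrary functions of the estimates, without access to the responses.

The best rate for $\sigma$ is $n^{-1/5}$, and the exact local minimax bound is mixed normal. It is attained by an estimator that counts the distinct values among the estimates. The same holds for uniform kernel estimates with varying bandwidth. For $\xi$, the best linear unbiased estimator is locally asymptotically minimax, but the residual mean square of the model converges to $4\sigma^2$. If the estimates for all $k\le n$ are available, the minimax rate for $\sigma$, in probability, is $n^{-3/13}$.

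## 1. Introduction

Let $(X_1,Z_1),\dots,(X_n,Z_n)$ be independent copies of a bivariate vector $(X,Z)$, and let $\xi$ be the $p$–quantile of $Z$ given $X=x_0$. Bhattacharya and Gangopadhyay (1990) studied the nearest neighbor (NN) estimates $\hat\xi_{nk}$ as a process in $k$. Their Bahadur representation leads to the model

$$\hat\xi_{nk}\simeq\xi+\beta(k/n)^2+\sigma\Delta_{nk},\qquad \operatorname{Cov}(\Delta_{nj},\Delta_{nk})=\min(j^{-1},k^{-1}),\tag{1}$$

for $k$ of order $n^{4/5}$. Following the work of Bhattacharya and Mack (1987) on conditional means, they proposed to treat the sequence of estimates as data and to combine its terms linearly. We call this sequence the *path*, and ask how far inference from it can be taken.

The main question concerns $\sigma$, on which both the standard error and the optimal $k$ depend. Model (1) has of the order of $n^{4/5}$ residual degrees of freedom, which suggests the rate $n^{-2/5}$. For means this is reasonable, since two consecutive averages reveal a response. We show that for quantiles no function of the path does better than $n^{-1/5}$, even in a one–parameter family. We find the exact bound and an estimator attaining it. We also find the minimax rate when the restriction on $k$ is removed.

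Bahadur representations have since been extended to local polynomials by Chaudhuri (1991), and made uniform in the bandwidth by Guerre and Sabbah (2012). They cannot settle our question, because their remainders are larger than the individual steps of the path. Bugni, Canay and Kim (2026) approximate the law of the neighboring responses themselves, for $k=o(n^{4/5})$ in one dimension. Shao (2010) and Calvin and Nakayama (2013) form confidence intervals from running quantiles by cancelling $\sigma$ instead of estimating it. From a raw iid sample of size $k$, the bootstrap estimates $\sigma$ at the rate $k^{-1/4}$ [Hall and Martin (1988)], and suitably wide spacings do better [Bloch and Gastwirth (1968)]. I know of no earlier information bound for the path, even in the iid case.

The proofs rest on an exact product formula for the likelihood of a slight enlargement of the path. This formula is analogous to the likelihood of a Poisson process observed on a stopping set [Zuyev (1999)]. Deducing a distribution from the fact that likelihood ratios have mean one is an idea familiar from that theory and from sequential analysis.

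## 2. The Main Results

Fix $p\in(0,1)$ and $x_0$. Let $Y=|X-x_0|$ have cdf $F$. Let $G^*(\cdot|y)$ and $g^*(\cdot|y)$ be the conditional cdf and pdf of $Z$ given $Y=y$. We assume that there are constants $\epsilon\in(0,1)$ and $\bar C$, and numbers $f,g\in[1/\bar C,\bar C]$ and $\beta,\lambda\in[-\bar C,\bar C]$, such that for $0\le y\le\epsilon$ and $|z-\xi|\le\epsilon$:

1. $F$ is continuous, and $|F(y)-2fy|\le\bar Cy^3$.
2. $|G^*(\xi|y)-p+12f^2g\beta y^2|\le\bar Cy^3$.
3. $|g^*(z|y)-g-4f^2\lambda y^2|\le\bar C(|z-\xi|+y^3)$.

These follow by Taylor expansion from the conditions of Bhattacharya and Gangopadhyay. In their setting $f$ is the density of $X$ at $x_0$, $g$ is the conditional density of $Z$ at $\xi$, and $\beta$ is the coefficient in (1). Put

$$N=n^{4/5},\qquad v=p(1-p),\qquad \sigma=\sqrt v/g .$$

Let $Y_{n1}<\dots<Y_{nn}$ be the ordered distances and $Z_{n1},\dots,Z_{nn}$ the corresponding responses. For $k\ge1/p$, $\hat\xi_{nk}$ is the $[kp]$th smallest of $Z_{n1},\dots,Z_{nk}$. Fix $0<a<b$ and let $k_0=[aN]$, $m=[bN]$. A *path estimator* is any measurable function of $(\hat\xi_{nk})_{k_0\le k\le m}$ and the distances $Y_{n1},\dots,Y_{nn}$.

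Let $M$ be the number of distinct values in the path, and define

$$l_i=\min_{i\vee k_0\le k\le m}\hat\xi_{nk},\qquad u_i=\max_{i\vee k_0\le k\le m}\hat\xi_{nk},\qquad A=\sum_{i=1}^m(u_i-l_i).\tag{2}$$

Our estimators, defined arbitrarily if $A=0$, are

$$\hat g=M/A,\qquad \hat\sigma=\sqrt v\,A/M .$$

The process $\sqrt N(\hat\xi_{n,[Nt]}-\xi)$ converges weakly on $[a,b]$ to $S(t)=\beta t^2+\sigma B(t)/t$, where $B$ is a standard Brownian motion. Let $W$ be a standard normal variable independent of $B$, and let

$$J=J(S)=g\int_0^b\Big\{\max_{[a\vee t,\,b]}S-\min_{[a\vee t,\,b]}S\Big\}\,dt .$$

Then $0<J<\infty$ a.s.

For the lower bounds, fix any distribution satisfying Conditions 1–3. For $\theta\in R^3$, let $P_{n,\theta}$ be the law of the sample when $Z$ is replaced by

$$\xi+N^{-1/2}\theta_1+12f^2\theta_2Y^2+(1+N^{-1/4}\theta_3)(Z-\xi).\tag{3}$$

The quantile becomes $\xi_\theta=\xi+N^{-1/2}\theta_1$ and the scale becomes $\sigma_\theta=\sigma(1+N^{-1/4}\theta_3)$, while $\theta_2$ shifts the bias coefficient. A *loss* is a bounded, continuous, even function $\ell\ge0$ that is nondecreasing on $[0,\infty)$.

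**Theorem N1.** Assume Conditions 1–3.

(a) Jointly with the convergence of the path to $S$,

$$\big(n^{-2/5}M,\ \sqrt M\,(\hat\sigma/\sigma-1)\big)\xrightarrow{\mathcal D}(J,W).$$

(b) For every loss and all path estimators $T_n$,

$$\lim_{H\to\infty}\liminf_{n\to\infty}\ \sup_{\theta_1=\theta_2=0,\ |\theta_3|\le H}E_{n,\theta}\,\ell\big(n^{1/5}(T_n-\sigma_\theta)/\sigma\big)\ \ge\ E\,\ell(J^{-1/2}W).$$

Equality holds for $T_n=\hat\sigma$.

The uniform kernel estimate is $\tilde\xi_{nh}=\hat\xi_{nK_n(h)}$, where $K_n(h)=\#\{i:Y_{ni}\le h/2\}$. Its asymptotic variance is $\tau^2/(nh)$, with $\tau^2=\sigma^2/f$. Suppose that the curve $h\mapsto\tilde\xi_{nh}$ is observed on $[h_0,h_1]=[cn^{-1/5},dn^{-1/5}]$, where $0<c<d$. Let $M$ be the number of its distinct values and $V$ the number of its jumps. Let $\omega(h)$ be its maximum minus its minimum on $[h\vee h_0,h_1]$. Put

$$\tilde A=\int_0^{h_1}\omega(h)\,dh,\qquad \tilde\tau^2=\frac{nV\tilde A^2}{2(h_1-h_0)M^2}.$$

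**Theorem K1.** Under Conditions 1–3, Theorem N1 holds with $a=cf$, $b=df$, and with $\tau$, $\sigma_\theta/\sqrt f$, $\tilde\tau$ in place of $\sigma$, $\sigma_\theta$, $\hat\sigma$. In part (b), $T_n$ may be any measurable function of the curve and the distances.

We next allow every value of the smoothing parameter. Let $\mathcal P$ be the class of distributions satisfying Conditions 1–3 with fixed $\epsilon$ and a fixed, sufficiently large $\bar C$.

**Theorem 2.** (a) There is $c_0>0$ such that

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathcal P}P\big(|T_n-\sigma|\ge c_0n^{-3/13}\big)\ge\tfrac14 ,$$

where $T_n$ ranges over all measurable functions of $(\hat\xi_{nk})_{1/p\le k\le n}$ and the distances.

(b) There is a function $\check\sigma$ of $(\hat\xi_{nk})_{1/p\le k\le n}$ alone such that

$$\lim_{H\to\infty}\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P\big(|\check\sigma-\sigma|>Hn^{-3/13}\big)=0 .$$

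**Remarks.**

1. The path has of the order of $n^{4/5}$ terms, but only of the order of $n^{2/5}$ distinct values. Theorem N1 identifies the number of distinct values as the effective sample size for $\sigma$.

2. The variance estimate $\tilde\tau^2/(nh)$ can be computed from the curve without knowing $n$, $p$ or the design.

3. The distributions used for Theorem 2(a) are heteroscedastic normal models. They satisfy the original conditions of Bhattacharya and Gangopadhyay with constants free of $n$. The bound covers all functions of the uniform kernel estimates as well.

4. None of the lower bounds is asserted for estimators that use the responses directly.

## 3. Least Squares in the Asymptotic Linear Model

For $k_0\le k<m$ put

$$e_k=\sqrt{k(k+1)}\,(\hat\xi_{n,k+1}-\hat\xi_{nk}),\qquad x_k=\sqrt{k(k+1)}\,(2k+1)/n^2 .$$

In model (1), the variables $e_k$ and $\sqrt m\,\hat\xi_{nm}$ are uncorrelated with variance $\sigma^2$, and $e_k$ has mean $\beta x_k$. The best linear unbiased estimators and the residual mean square are therefore

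$$\beta^*=\frac{\sum x_ke_k}{\sum x_k^2},\qquad \xi^*=\hat\xi_{nm}-\beta^*(m/n)^2,\qquad s_n^2=\frac{\sum(e_k-\beta^*x_k)^2}{m-k_0-1}.$$

Let $\nu^2=b^{-1}+5b^4/\{4(b^5-a^5)\}$.

**Theorem 3.** Assume Conditions 1–3.

(a) For every loss and all path estimators $T_n$,

$$\lim_{H\to\infty}\liminf_{n\to\infty}\ \sup_{|\theta|\le H,\ \theta_3=0}E_{n,\theta}\,\ell\big(n^{2/5}(T_n-\xi_\theta)\big)\ \ge\ E\,\ell(\sigma\nu W).$$

Equality holds for $T_n=\xi^*$, and $n^{2/5}(\xi^*-\xi)\xrightarrow{\mathcal D}\sigma\nu W$.

(b) For every $p\in(0,1)$, $s_n^2\to4\sigma^2$ in probability.

Thus, when $\beta$ is unknown, nonlinear combinations of the estimates do not improve on $\xi^*$ in the local minimax sense. The least squares standard error of $\xi^*$, however, is asymptotically twice too large. Replacing $s_n$ by $\hat\sigma$ corrects it.

## 4. Proof of Theorem N1: Preliminary Lemmas

From now on $c$ and $C$ denote positive constants that may change from line to line. We condition on the distances. The responses $Z_i=Z_{ni}$ are then independent, with cdf's $G_i=G^*(\cdot|Y_{ni})$ and pdf's $g_i$ [Bhattacharya (1974)]. Write $q_k=\hat\xi_{nk}$.

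Let $\Omega_n$ be the event that the empirical cdf of the distances is uniformly within $n^{-1/2}\log n$ of $F$. Its probability tends to one, uniformly over $\mathcal P$. It suffices to prove each limit statement along an arbitrary sequence of designs in $\Omega_n$.

Suppose that $\mu=m/n\to0$ and $\mu\ge cn^{-1/5}$. On $\Omega_n$, Condition 1 gives $2fY_{ni}=i/n+O(\mu^2)$ for $i\le m$. Hence, uniformly in $i\le m$ and $|z-\xi|\le\epsilon$,

$$G_i(\xi)=p-3g\beta(i/n)^2+O(\mu^3),\qquad g_i(z)=g+\lambda(i/n)^2+O(|z-\xi|+\mu^3).\tag{4}$$

The three lemmas of this section concern any independent $Z_1,\dots,Z_m$ with densities, and any $k_0$ with $1/p\le k_0\le m$. Call the index $i$ *high* if $Z_i>u_i$, *low* if $Z_i<l_i$, and *visited* otherwise. The *record* is the vector obtained from $(Z_1,\dots,Z_m)$ by replacing the high coordinates by $+\infty$ and the low ones by $-\infty$.

**Lemma 1.** Almost surely, exactly $M$ indices are visited. The path is a function of the record. With respect to a measure not depending on the $G_i$, the record has density

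$$\prod_{\rm visited}g_i(Z_i)\ \prod_{\rm high}\{1-G_i(u_i)\}\ \prod_{\rm low}G_i(l_i).\tag{5}$$

*Proof.* We may ignore ties. First, no $Z_i$ with $i\le k$ lies strictly between $q_k$ and $q_{k+1}$. Indeed, if $q_k<Z_i$, then at least $[kp]+1\ge[(k+1)p]$ of the first $k+1$ responses are $\le Z_i$, so $q_{k+1}\le Z_i$. If $Z_i<q_k$, then at most $[kp]$ of them are $\le Z_i$, so $q_{k+1}\ge Z_i$. It follows that $i$ is visited if and only if $Z_i$ is a value of the path.

Now move each high coordinate to any point of $(u_i,\infty]$, and each low coordinate to any point of $[-\infty,l_i)$. For each $k$, the response equal to $q_k$ is unmoved, and every other $Z_i$ with $i\le k$ stays on its side of $q_k$. So the path and the labels are unchanged.

In particular, the record determines the path. Moreover, the samples having a given record form exactly the product set

$$\prod_{\rm visited}\{Z_i\}\times\prod_{\rm high}(u_i,\infty)\times\prod_{\rm low}(-\infty,l_i).$$

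For each labeling, integrate over the unvisited coordinates. Fubini's theorem gives (5) with respect to Lebesgue measure in the visited coordinates, restricted to the Borel set of possible records. □

**Lemma 2.** Suppose that $G_i(z_0+\delta)\ge p+\alpha$ and $G_i(z_0-\delta)\le p-\alpha$ for all $i\le m$, where $\alpha k_0\ge2$. Then

$$P\Big(\max_{k_0\le k\le m}|q_k-z_0|\ge\delta\Big)\le 2m/(\alpha k_0)^2 .$$

*Proof.* On this event, for some $k$, one of the two counts $\sum_{i\le k}1(Z_i\le z_0\pm\delta)$ a.s. differs from its mean by at least $\alpha k-1\ge\alpha k_0/2$. Apply Kolmogorov's inequality to each count. □

The next lemma describes how (5) responds to a change in the height of the densities.

**Lemma 3.** Let $I=[z_0-\delta,z_0+\delta]$, with $m^{-1/2}\le\delta\le1$, and let $(\gamma_i)$ be a monotone sequence in $[1/C_1,C_1]$. Suppose that on $I$

$$1/C_1\le G_i\le1-1/C_1,\qquad |\gamma_i/g_i-1|\le\eta\le\tfrac12 .$$

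Let $\tilde G_i$ be absolutely continuous cdf's equal to $G_i(z)+t\gamma_i(z-z_0)$ on $I$. Let $\mathcal L$ be the ratio of (5) for $(\tilde G_i)$ to (5) for $(G_i)$, and put $\Lambda=\sum\gamma_i(u_i-l_i)$. If $|t|$ is small enough, then on the event that the path lies in $I$,

$$\big|\log\mathcal L-t(M-\Lambda)+\tfrac12t^2M\big|\le C|t|\,\{(\eta+t^2)M+\mathcal E\}.$$

Here $\mathcal E\ge0$ and $E\mathcal E\le Cm\delta^2$. The constants and the bound on $|t|$ depend only on $C_1$.

*Proof.* A visited index contributes

$$\log\{1+t\gamma_i/g_i(Z_i)\}=t-\tfrac12t^2+O(|t|\eta+|t|^3).$$

A high index contributes $\log[1-t\gamma_i(u_i-z_0)/\{1-G_i(u_i)\}]$. Let $n_I$ be the number of responses in $I$, and define the centered, bounded variables

$$\zeta_i^+=\frac{1(Z_i>z_0)}{1-G_i(z_0)}-1,\qquad \zeta_i^-=\frac{1(Z_i\le z_0)}{G_i(z_0)}-1 .$$

The $G_i$ are uniformly Lipschitz on $I$, and $1(Z_i>u_i)=1(Z_i>z_0)$ unless $Z_i\in I$. The low indices are treated in the same way. So the high and low indices together contribute

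$$-t\sum_{i=1}^m\gamma_i(u_i-z_0)(1+\zeta_i^+)+t\sum_{i=1}^m\gamma_i(l_i-z_0)(1+\zeta_i^-)+O\{|t|(m\delta^2+\delta n_I)\}.$$

The terms without $\zeta_i^\pm$ sum to $-t\Lambda$. Since $\gamma_i$, $u_i$ and $l_i$ are monotone, the coefficients of $t\zeta_i^\pm$ have supremum and total variation at most $C\delta$. Summation by parts bounds these terms by $C|t|\delta\zeta^*$, where $\zeta^*=\max_{j,\pm}|\sum_{i\le j}\zeta_i^\pm|$.

Take $\mathcal E=m\delta^2+\delta n_I+\delta\zeta^*$. We have $En_I\le Cm\delta$, and Doob's inequality gives $E\zeta^*\le C\sqrt m\le Cm\delta$. □

## 5. Proof of Theorem N1: A Model with Uniform Responses

In this section and the next we use only that $k_0/N\to a$ and $m/N\to b$. Let $\phi$ be a piecewise polynomial function and $w$ a real number. Under $Q_{\phi,w}$, let the $Z_i$ be independent and uniformly distributed, with cdf's

$$p-\sqrt{v/N}\,\phi(i/N)+g(1+wN^{-1/4})(z-\xi),$$

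truncated to $[0,1]$. Under $Q=Q_{0,0}$ they are iid, with a cdf that we call $G$.

**Lemma 4.** (a) The laws of the record under $Q_{\phi,w}$ and $Q$ are mutually contiguous.

(b) Consider independent responses such that, for each fixed $L$, uniformly in $i\le m$ and $|z-\xi|\le LN^{-1/2}$,

$$G_i(\xi)=p-\sqrt{v/N}\,\phi(i/N)+o(N^{-1/2}),\qquad g_i(z)=g(1+wN^{-1/4})+o(N^{-1/4}).$$

The law of their record is within $o(1)$ in total variation of its law under $Q_{\phi,w}$.

*Proof.* Let $I=[\xi-LN^{-1/2},\xi+LN^{-1/2}]$ with $L$ large. By Lemma 2, under each law considered the path leaves $I$ with probability at most $C/L^2$ for large $n$, with $C$ free of $L$.

Censor the sample by replacing responses above and below $I$ by $+\infty$ and $-\infty$. The censored sample determines whether the path lies in $I$. When it does, the censored sample determines the record. Since $L$ is arbitrary, it suffices to prove both assertions for the censored samples.

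In (a), the two densities of a coordinate differ by $O(N^{-1/4})$ on $I$. The masses at $\pm\infty$ are bounded below and differ by $O(N^{-1/2})$. The $\chi^2$ divergence in either direction is therefore $O(N^{-1})$. So both likelihood ratios of the censored samples have bounded second moments, which gives contiguity.

In (b), the corresponding differences are $o(N^{-1/4})$ and $o(N^{-1/2})$. The squared Hellinger distance is $o(N^{-1})$ for each coordinate, and hence $o(1)$ for the sample. □

Put $S_n(t)=\sqrt N(q_{[Nt]}-\xi)$ for $a\le t\le b$, with the index truncated to $[k_0,m]$. Let $\varepsilon_i(z)=G(z)-1(Z_i\le z)$, and define

$$B_n(t)=(Nv)^{-1/2}\sum_{i\le Nt\wedge m}\varepsilon_i(u_i),\qquad D_n=N^{-1/4}(M-gA),\qquad J_n=N^{-1/2}M .$$

These are all functions of the record. Let $\mathcal L_n(\phi,w)$ be the likelihood ratio of the record under $Q_{\phi,w}$ relative to $Q$. Integrals without limits are over $[0,b]$.

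**Lemma 5.** Under $Q$, $B_n$ converges weakly to a standard Brownian motion, $S_n(t)=\sigma B_n(t)/t+o_p(1)$ uniformly, and

$$\log\mathcal L_n(\phi,w)=\int\phi\,dB_n-\tfrac12\int\phi^2+wD_n-\tfrac12w^2J_n+o_p(1).\tag{6}$$

*Proof.* Let $I$ be as in the preceding proof. We first show that, uniformly over monotone sequences $(z_i)$ in $I$,

$$\max_{j\le m}\Big|\sum_{i\le j}\{\varepsilon_i(z_i)-\varepsilon_i(\xi)\}\Big|=o_p(\sqrt N).\tag{7}$$

Divide $[0,m/N]\times[-L,L]$ into $r^2$ cells by a regular $r\times r$ grid. By Chebyshev's inequality, the number of points $(i/N,\sqrt N(Z_i-\xi))$ in a cell is $g\sqrt N$ times its area, plus $o_p(\sqrt N)$. A monotone graph, the horizontal axis and a vertical line together meet $O(r)$ cells, of total area $O(1/r)$. So the left side of (7) is at most $C\sqrt N/r+o_p(\sqrt N)$, and $r$ is arbitrary. The same argument applies to the left limits $\varepsilon_i(z_i-)$.

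Since $L$ is arbitrary, (7) holds for $z_i=u_i$ and for $z_i=l_i$. The assertion about $B_n$ now follows from Donsker's theorem. The assertion about $S_n$ follows from the representation of Bahadur (1966) for iid samples:

$$q_k-\xi=(kg)^{-1}\sum_{i\le k}\varepsilon_i(\xi)+O(k^{-3/4}\log k)\quad\text{a.s.}$$

Also $M=O_p(\sqrt N)$, because $I$ contains $O_p(\sqrt N)$ responses.

Next take $w=0$, and put $\alpha_i=\sqrt{v/N}\,\phi(i/N)$. By (5), with probability tending to one,

$$\log\mathcal L_n(\phi,0)=\sum_{\rm high}\log\Big\{1+\frac{\alpha_i}{1-G(u_i)}\Big\}+\sum_{\rm low}\log\Big\{1-\frac{\alpha_i}{G(l_i)}\Big\}.$$

The first order terms sum to

$$\sum_{i\le m}\alpha_i\Big\{\frac{\varepsilon_i(u_i)}{1-G(u_i)}+\frac{\varepsilon_i(l_i-)}{G(l_i)}\Big\}.$$

The denominators are monotone in $i$ and converge uniformly, in probability, to $1-p$ and $p$. By (7) and summation by parts, the sum equals

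$$v^{-1}\sum\alpha_i\varepsilon_i(\xi)+o_p(1)=\int\phi\,dB_n+o_p(1).$$

With $O_p(\sqrt N)$ exceptions, an index is high or low according as $Z_i>\xi$ or $Z_i\le\xi$. So the second order terms converge in probability to $-\frac12\int\phi^2$. The remaining terms are $O_p(N^{-1/2})$. This proves (6) for $w=0$.

Finally apply Lemma 3 under $Q_{\phi,0}$, with $z_0=\xi$, $\delta=LN^{-1/2}$, $\gamma_i=g$, $\eta=0$ and $t=wN^{-1/4}$. It gives

$$\log\{\mathcal L_n(\phi,w)/\mathcal L_n(\phi,0)\}=wD_n-\tfrac12w^2J_n+o_p(1).$$

By Lemma 4(a), this also holds under $Q$. □

We shall use two facts about contiguous sequences, Le Cam's first and third lemmas [van der Vaart (1998), Chapter 6]. Every weak limit of the likelihood ratio has mean one. Limit laws under the alternative are obtained by weighting joint limit laws under the null by that limit.

**Lemma 6.** Under $Q_{\phi,w}$,

$$(B_n,\,S_n,\,J_n,\,D_n)\xrightarrow{\mathcal D}\big(B^\phi,\ S^\phi,\ J^\phi,\ wJ^\phi+\sqrt{J^\phi}\,W\big),$$

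where $B^\phi(t)=B(t)+\int_0^t\phi$, $S^\phi(t)=\sigma B^\phi(t)/t$ and $J^\phi=J(S^\phi)$.

*Proof.* Work first under $Q$. Since $E\mathcal L_n(0,\pm1)\le1$ and $J_n=O_p(1)$, (6) shows that $D_n=O_p(1)$. Hence

$$J_n=gN^{-1/2}A+o_p(1)=J(S_n)+o_p(1).$$

Let $(B,D)$ be a subsequential weak limit of $(B_n,D_n)$. The limit $J^0$ of $J_n$ is a function of $B$. By contiguity and (6), for all $\phi$ and $w$,

$$E\Big[\exp\Big(\int\phi\,dB-\tfrac12\int\phi^2\Big)R_w\Big]=1,\qquad R_w=E\big[e^{wD-w^2J^0/2}\,\big|\,B\big].$$

Taking $\phi=0$ shows that $R_w$ is a probability density. Taking step functions shows that $B$ is still a standard Brownian motion under this density. As $R_w$ is a function of $B$, it equals one a.s.

Thus $E[e^{wD}|B]=e^{w^2J^0/2}$ a.s. for all rational $w$, and the conditional law of $D$ given $B$ is normal with mean zero and variance $J^0$. This identifies the limit under $Q$.

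Weighting by the limit of $\mathcal L_n(\phi,w)$ adds the drift $\phi$ to $B$, by the Cameron–Martin formula. It also shifts the conditional mean of $D$ by $w$ times the conditional variance. □

## 6. Proof of Theorem N1: Conclusion

Let $\theta_n\to\theta$. Note that $(i/n)^2=N^{-1/2}(i/N)^2$. By (3) and (4), the responses under $P_{n,\theta_n}$ satisfy the hypothesis of Lemma 4(b) with

$$\phi_\theta(t)=\{\theta_1+3(\beta+\theta_2)t^2\}/\sigma,\qquad w=-\theta_3 .\tag{8}$$

Thus, for the record, we may replace $P_{n,\theta}$ by $Q_{\phi_\theta,-\theta_3}$. The error in total variation tends to zero uniformly over bounded sets of $\theta$.

Let $\theta_1=\theta_2=0$, so that $S^{\phi_\theta}=S$. We have the identity

$$N^{1/4}(\hat\sigma/\sigma-1)=-D_n/J_n .$$

By Lemma 6, its right side converges in distribution to $\theta_3-J^{-1/2}W$, jointly with $S_n$ and $J_n$. Since $W$ is symmetric, this proves (a) and the equality in (b).

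For the inequality we use the Hájek–Le Cam minimax theorem in its mixed normal form [Jeganathan (1983); Le Cam and Yang (2000), Chapter 6]:

> Suppose that the log likelihood ratios of $\vartheta\in R^j$ relative to $0$ are $\vartheta'U_n-\frac12\vartheta'\Gamma_n\vartheta+o_p(1)$. Suppose that, at $\vartheta=0$, $(U_n,\Gamma_n)\xrightarrow{\mathcal D}(\Gamma^{1/2}\mathbf W,\Gamma)$, where $\Gamma$ is a.s. positive definite and $\mathbf W$ is an independent standard normal vector. Then for all estimators $T_n$ and every loss,
> $$\lim_{H\to\infty}\liminf_{n}\sup_{|\vartheta|\le H}E_\vartheta\,\ell(T_n-\vartheta_1)\ge E\,\ell\big((\Gamma^{-1/2}\mathbf W)_1\big).$$

Apply this to the experiment in which the distances and the record are observed, the record having conditional law $Q_{\phi_0,-\theta_3}$. The law of the distances does not depend on $\theta_3$. By Lemmas 4(a), 5 and 6, the hypotheses hold with $U_n=-D_n$ and $\Gamma_n=J_n$. Every path estimator is an estimator in this experiment, so (b) follows. □

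## 7. Proof of Theorem K1

Given the distances, observing the curve is equivalent to observing the NN path with $k_0=K_n(h_0)$ and $m=K_n(h_1)$. On $\Omega_n$,

$$\sup_{h\le h_1}|K_n(h)-nfh|=O(n^{1/2}\log n).\tag{9}$$

Hence $k_0/N\to a$ and $m/N\to b$ for the values of $a,b$ in the theorem, and Sections 5 and 6 apply. This gives the lower bound. For the other assertions it suffices to show that

$$\tilde\tau^2=f^{-1}\hat\sigma^2\{1+o_p(n^{-1/5})\}.\tag{10}$$

By Lemma 4 we may work under $Q$.

The function $\omega$ is nonincreasing, $\omega(0)=O_p(n^{-2/5})$, and $A=\int_0^{h_1}\omega\,dK_n$. Integration by parts and (9) give $A-nf\tilde A=O_p(n^{1/10}\log n)$. Since $n^{-2/5}A$ has a positive weak limit,

$$nf\tilde A=A\{1+o_p(n^{-1/5})\}.$$

Now consider the jumps. If $[(k+1)p]>[kp]$, then $q_{k+1}\ne q_k$ exactly when $Z_{k+1}>q_k$. Otherwise $q_{k+1}\ne q_k$ exactly when $Z_{k+1}<q_k$. The first case occurs for $p(m-k_0)+O(1)$ values of $k$.

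Replacing $q_k$ by $\xi$ in these comparisons changes $O_p(\sqrt N)$ indicators and makes them independent. Therefore

$$V=2v(m-k_0)+O_p(\sqrt N)=2vnf(h_1-h_0)\{1+o_p(n^{-1/5})\}.$$

Substitution in the definition of $\tilde\tau^2$ gives (10). □

## 8. Proof of Theorem 2

Put $\rho=n^{-3/13}$.

**The lower bound.** Let $X$ be uniform on $[x_0-1,x_0+1]$. Let $Z^0$ be independent of $X$ and normal, with variance one and $p$–quantile zero. Take a smooth function $\varphi$ with values in $[0,1]$, equal to one near zero and to zero on $[1,\infty)$. With $h=n^{-1/13}$ and $t=c_1\rho$, where $0<c_1\le1$, compare

$$P_0:\ Z=Z^0,\qquad\qquad P_1:\ Z=Z^0/\{1+t\varphi(Y/h)\}.$$

Since $t\le h^3$, both belong to $\mathcal P$, with $\xi=\beta=\lambda=0$. Their values of $\sigma$ have ratio $1+t$. On $\Omega_n$, the two conditional laws of $Z_i$ agree for $i>m=[2nh]$.

For a large constant $L$, define the nonincreasing sequence

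$$\delta_k=\infty\quad(k<\sqrt m),\qquad\delta_k=Lm^{-1/2}\max\{1,(m/k)^{3/4}\}\quad(k\ge\sqrt m).$$

Its finite terms are at most $Lm^{-1/8}$. Apply Lemma 2 to a block $j\le k\le 2j\wedge n$ with $j\ge\sqrt m$, taking $z_0=0$, $\delta=\delta_{2j}$ and $\alpha=c\delta$. Under either law, the probability that $|q_k|\ge\delta_k$ somewhere in the block is at most

$$C/(j\delta_{2j}^2)\le CL^{-2}\min\{(j/m)^{1/2},\,m/j\}.$$

Summing over dyadic blocks, we have $|q_k|<\delta_k$ for all $k$, except with probability $C/L^2$.

Censor $Z_i$ to $\pm\infty$, according to its sign, when $|Z_i|\ge\delta_i$. On the event just described this does not change any $q_k$, because $\delta_i\ge\delta_k$ for $i\le k$.

The squared Hellinger distance between the two laws of the $i$th censored response is at most $Ct^2\min(\delta_i,1)$. For $\delta_i=\infty$ this is the usual bound for normal laws. For finite $\delta_i$, the densities differ by $O(t)$ on $(-\delta_i,\delta_i)$, and the two outer masses differ by $O(t\delta_i)$. The sum over $i\le m$ is at most $CLt^2\sqrt m\le CLc_1^2$.

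Consequently the total variation distance between the two joint laws of the distances and the entire path is at most

$$C/L^2+Cc_1\sqrt L+o(1).$$

Choose $L$ and then $c_1$ so that this is eventually below $1/2$. Every test between $P_0$ and $P_1$ then has an error probability of at least $1/4$. Since the two values of $\sigma$ differ by at least $c\rho$, part (a) follows.

**The estimator.** Let $m_0=2[n^{23/26}]$, $m_1=2[n^{12/13}]$, $m_2=4m_1$ and $\mu_j=m_j/n$. Thus $\mu_0^2$, $\mu_1^3$ and $\mu_2^3$ are all of order $\rho$. From the portion $m_j/2\le k\le m_j$ of the path, compute $A_j$ and $\hat g_j$ as in Section 2, and also

$$d_j=A_j^{-1}\sum_{i\le m_j}(i/n)^2(u_i-l_i).$$

Set $\check\sigma=\sqrt v/\check g$, where

$$\check g=\begin{cases}\hat g_0,&A_0\ge\rho^{-2},\\[2pt] (d_2\hat g_1-d_1\hat g_2)/(d_2-d_1),&A_0<\rho^{-2}.\end{cases}$$

It suffices to prove $\check g-g=O_p(\rho)$ along an arbitrary sequence of distributions in $\mathcal P$.

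**Lemma 7.** For $j=0,1,2$, we have $\sqrt{m_j}/A_j=O_p(1)$. If $|\beta|\mu_j^2=O(\rho)$, then

$$\hat g_j=g+\lambda d_j+O_p\{\rho+(\rho A_j)^{-1}\}.$$

*Proof.* Drop the index $j$. Let $\xi_k$ solve $\sum_{i\le k}G_i(\xi_k)=kp$. By (4), Hoeffding's inequality and a union bound, with probability tending to one,

$$\xi_k=\xi+\beta(k/n)^2+O(\mu^3),\qquad |q_k-\xi_k|\le m^{-1/2}\log n\qquad(m/2\le k\le m).\tag{11}$$

Fix $\kappa>0$. By Chernoff's bound on a grid, with probability tending to one, every subinterval of $[\xi-\epsilon,\xi+\epsilon]$ of length $\kappa m^{-1/2}$ contains at most $C\kappa\sqrt m$ of $Z_1,\dots,Z_m$. If also $|q_m-q_{m/2}|\le\kappa m^{-1/2}$, then $\#\{i\le m:Z_i\le q_{m/2}\}$ is within $C\kappa\sqrt m$ of $[mp]$.

Given the first $m/2$ responses, this count is a constant plus a sum of $m/2$ independent indicators. Their means tend to $p$ when $q_{m/2}$ satisfies (11). By the central limit theorem, the event has probability at most $C\kappa+o(1)$. Since $A\ge(m/2)|q_m-q_{m/2}|$, the first assertion follows.

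For the second, apply Lemma 3 with

$$z_0=\xi_m,\qquad\delta=\max_k|\xi_k-\xi_m|+2m^{-1/2}\log n,\qquad\gamma_i=g+\lambda(i/n)^2,\qquad t=\pm\rho .$$

By (11) and the hypothesis, $|z_0-\xi|+\delta=O(\rho)$. So (4) allows $\eta=O(\rho)$. Take $\tilde G_i=G_i+t\gamma_i\chi$, where $\chi(z)=z-z_0$ on $I$, $\chi(z)=0$ for $|z-z_0|\ge2\delta$, and $\chi$ is linear in between. These are cdf's for large $n$. For both signs of $t$ we have $E\mathcal L\le1$, so $\log\mathcal L$ is bounded above in probability. Hence

$$|M-\Lambda|\le O_p(\rho^{-1})+C\rho M+O_p(m\delta^2).$$

Let $R=u_1-l_1$ be the range of this portion of the path. On the event (11),

$$\delta\le R+4m^{-1/2}\log n,\qquad R\le2\delta\le C\rho,\qquad\Lambda\ge cmR .$$

Therefore $m\delta^2\le C\rho\Lambda+C\log^2n$, and $M-\Lambda=O_p(\rho^{-1}+\rho\Lambda)$. Divide by $A$ and use $\Lambda=A(g+\lambda d)$. □

**The upper bound.** The hypothesis of Lemma 7 always holds for $j=0$, and $d_0=O(\rho)$. So $\hat g_0-g=O_p(\rho)$ on the event $A_0\ge\rho^{-2}$. By passing to subsequences, we need only consider two cases.

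If $|\beta|\ge\mu_1$, then (11) gives

$$A_0\ge cm_0\mu_1\mu_0^2\ge cn^{15/26}>\rho^{-2}$$

with probability tending to one. So $\check g=\hat g_0$ with probability tending to one.

If $|\beta|<\mu_1$, then Lemma 7 applies for $j=1,2$. As $\sqrt{m_j}$ is of order $\rho^{-2}$, it gives $\hat g_j=g+\lambda d_j+O_p(\rho)$. The weights $u_i-l_i$ are nonincreasing, and constant for $i\le m_j/2$. Hence

$$\mu_j^2/12\le d_j\le\{1+o(1)\}\mu_j^2/3 ,$$

and $d_2\ge3d_1$ for large $n$. The second expression for $\check g$ therefore has bounded coefficients, and it eliminates $\lambda$. So its error is also $O_p(\rho)$. This proves (b). □

## 9. Proof of Theorem 3

The record shows the order of the first $k_0$ labels, which the path does not. For a sharp bound on $\xi$ this information must be removed. Let $\bar\phi$ be obtained from $\phi$ by replacing it on $[0,a]$ with its average there.

**Lemma 8.** The total variation distance between the laws of the path under $Q_{\phi,w}$ and $Q_{\bar\phi,w}$ tends to zero.

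*Proof.* Put $\psi=\phi-\bar\phi$ and $U_n=(Nv)^{-1/2}\sum_{i\le k_0}\psi(i/N)\varepsilon_i(\xi)$. Since $\int\psi\bar\phi=0$, (6) and (7) give, under $Q$,

$$\log\mathcal L_n(\phi,w)=\log\mathcal L_n(\bar\phi,w)+U_n-\tfrac12\int\psi^2+o_p(1).$$

Let $\mathcal S_n$ be generated by the unordered set $\{Z_1,\dots,Z_{k_0}\}$ and by $Z_{k_0+1},\dots,Z_m$. The path is $\mathcal S_n$–measurable. By (6) and (7), so is $\log\mathcal L_n(\bar\phi,w)$, up to $o_p(1)$.

Given $\mathcal S_n$, the indices $i\le k_0$ with $Z_i\le\xi$ form a simple random sample, whose sampling fraction tends to $p$ in probability. The scores $\psi(i/N)$ are bounded, and their sum is $o(\sqrt N)$ after subtracting their mean, a change that alters $U_n$ by $o_p(1)$. By the central limit theorem for sampling without replacement [Hájek (1961)], the conditional law of $U_n$ converges in probability to the centered normal law with variance $\int\psi^2$.

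Take any events $E_n$ determined by the path. In a subsequential limit $(T,\bar{\mathcal L},U)$ of $(1_{E_n},\mathcal L_n(\bar\phi,w),U_n)$, the variable $U$ is thus independent of $(T,\bar{\mathcal L})$. By Le Cam's third lemma, the two probabilities of $E_n$ converge to

$$E\big[T\bar{\mathcal L}\,e^{U-\frac12\int\psi^2}\big]\quad\text{and}\quad E[T\bar{\mathcal L}],$$

which are equal. □

**Proof of (a).** By (8) and Lemmas 4(b) and 8, for path estimators we may replace $P_{n,\theta}$ by $Q_{\bar\phi_\theta,0}$, uniformly over bounded $\theta$ with $\theta_3=0$. By Lemmas 4–6, the record in this family satisfies the hypotheses of the minimax theorem of Section 6, with the nonrandom matrix

$$\Gamma=\sigma^{-2}\begin{pmatrix}b&b^3\\ b^3&a^5+\frac95(b^5-a^5)\end{pmatrix}.$$

Since $(\Gamma^{-1})_{11}=\sigma^2\nu^2$, the lower bound follows.

For the equality, let $\theta_n\to\theta$. We have $\sum x_k^2\to\frac45(b^5-a^5)$. Summation by parts and Lemma 6 give, jointly with the convergence of $S_n(b)$,

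$$\sum x_ke_k\xrightarrow{\mathcal D}\int_a^b2t^3\,dS^{\phi_\theta}(t),\qquad S^{\phi_\theta}(t)=\theta_1+(\beta+\theta_2)t^2+\sigma B(t)/t .$$

On $[a,b]$, the process $B(t)/t$ has independent increments with variance $t^{-2}dt$, and these are independent of $B(b)$. Hence the limit of $\beta^*$ is normal, independent of $B(b)$, with mean $\beta+\theta_2$ and variance $5\sigma^2/\{4(b^5-a^5)\}$. It follows that $\sqrt N(\xi^*-\xi_{\theta_n})\xrightarrow{\mathcal D}\sigma\nu W$.

**Proof of (b).** By Lemma 4 we may work under $Q$. After an affine change, the responses are uniform on $(0,1)$ and $\sigma^2=v$. The residual sum of squares is

$$\sum e_k^2-\beta^{*2}\sum x_k^2=\sum e_k^2+O_p(1).$$

Let $Z_{k:j}$ be the $j$th smallest of the first $k$ responses. By the proof of Lemma 1, $|q_{k+1}-q_k|\le Z_{k:[kp]+1}-Z_{k:[kp]-1}$, so $Ee_k^4\le C$ for large $k$. On splitting the sum into blocks of length $r$, it suffices to prove that for each fixed $r$,

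$$\limsup_{k\to\infty}E\Big|r^{-1}\sum_{j=0}^{r-1}e_{k+j}^2-4v\Big|\le Cr^{-1/4}.\tag{12}$$

With probability tending to one, all $Z_{k:[kp]+x}$ with $|x|\le r$ are within $k^{-1/3}$ of $p$, and none of $Z_{k+1},\dots,Z_{k+r}$ is. On this event, for $0\le j\le r$,

$$q_{k+j}=Z_{k:[kp]+R_j},\qquad R_j=[(k+j)p]-[kp]-\sum_{i=1}^j1(Z_{k+i}\le p).$$

The walk $(R_j)$ has steps in $\{-1,0,1\}$ and is independent of the first $k$ responses. As $k$ varies it has only finitely many possible laws. The $2r$ spacings involved, multiplied by $k$, converge in distribution to independent standard exponential variables $\mathsf E_x$. By the fourth moment bound, we may therefore replace the sum in (12) by $\sum_xn_x\mathsf E_x^2$, where $n_x$ is the number of times the walk crosses the edge $\{x,x+1\}$.

Given the walk, this sum has mean $2\sum n_x$ and variance $20\sum n_x^2$. As in Section 7, the total number of moves $\sum n_x$ has mean $2vr+O(1)$ and variance $O(r)$. Since $R_i-R_j$ is, up to sign, a shifted binomial variable,

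$$E\sum n_x^2\le\sum_{i,j\le r}P(|R_i-R_j|\le1)\le Cr^{3/2}.$$

These bounds give (12). □
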